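# SECOND EPI-DERIVATIVES OF BOLZA FUNCTIONALS: UNDECIDABILITY WITH ONE SCALAR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether the second epi-derivative of a quadratic Bolza functional is nonnegative, even with a single scalar control constrained only by $u\ge0$. This holds on the fixed interval $[0,1]$ when the state is a finite sum of incommensurately delayed controls. It also holds for free endpoint problems with constant rational dynamics (not assumed stable) and the strengthened Legendre condition, when nonnegativity is required on every horizon. In the latter setting, a rational polyhedral control cone admits a decision procedure if and only if it is a subspace. We also show that copositivity of scalar banded Toeplitz forms is undecidable, and hence so is the stability of piecewise linear pair potentials on the line.

## 1. Introduction

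Rockafellar's second epi-derivative [15] expresses the second-order necessary condition for a wide class of nonsmooth problems as a single inequality. Loewen and Zheng [8] computed this derivative for Bolza functionals on $L^2$ whose state depends on the control through an arbitrary bounded linear operator. For a polyhedral control set, their condition asks that a quadratic functional be nonnegative on all functions with values in a polyhedral cone.

It remains to check this sign. If the cone is a subspace and the state solves a differential equation, one has the theories of Jacobi and Riccati. Where strict complementarity fails, the cone is not a subspace. Generalized conjugate points were introduced for that situation by Loewen and Zheng [7] and developed further by Rosenblueth [16].

The smallest departure from a subspace is one scalar control with a sign constraint. In finite dimensions a single inequality costs nothing, since a quadratic form that is nonnegative on a half-space is nonnegative everywhere. This paper shows that a single pointwise inequality already rules out every algorithmic test.

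Our first result of this kind (Theorem 6) concerns the scalar problem

$$\text{minimize }\int_0^1\big[u(t)^2+x(t)u(t)\big]\,dt,\qquad x(t)=\sum_j c_j\,u(t-\tau_j),\qquad u\ge0 .$$

For a certain fixed finite list of delays in $\mathbb Z[\sqrt2]$, no algorithm determines from the rational numbers $c_j$ whether $u=0$ is optimal. The proof rests on Theorem 2: one cannot decide whether all the finite sections of a scalar banded Toeplitz matrix are copositive.

The second (Theorem 7) concerns free endpoint problems for one fixed, unstable, rational system $\dot x=Ax+bu$ with $u\ge0$ and $L_{uu}=2$. We exhibit a one-parameter family of quadratic costs $L$. For each member, either the second variation is uniformly coercive on all intervals, or the zero control fails to be a local minimizer on some interval. No algorithm separates these cases. This settles, for every rational polyhedral cone, whether optimality on all horizons is decidable (Theorem 9).

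Section 2 collects background. Section 3 treats Toeplitz forms and ends with a discussion of related work. Sections 4 and 5 contain the two results just described; the proofs in Section 5 do not use Section 3.

## 2. Background material

Let $K\subseteq\mathbb R^m$ be a polyhedral cone with indicator function $\Psi_K$. Let $L$ be a quadratic form on $\mathbb R^d\times\mathbb R^m$, and let $E:L^2([0,T];\mathbb R^m)\to L^2([0,T];\mathbb R^d)$ be bounded and linear. The functional

$$\mathcal J(u)=\int_0^T\big[L(E(u)(t),u(t))+\Psi_K(u(t))\big]\,dt \tag{1}$$

belongs to the class studied in [8, Section 4].

Its epi-derivatives at $u=0$ can be read off directly, because $\mathcal J$ is lower semicontinuous in norm and positively homogeneous of degree two. The first epi-derivative is the indicator of $\operatorname{dom}\mathcal J$, so $0$ is an epigradient. Every second difference quotient $\mathcal J(hv)/(h^2/2)$ equals $2\mathcal J(v)$, so

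$$\mathcal J''_{0,0}=2\mathcal J .$$

Thus the second-order necessary condition of [8] reads $\mathcal J\ge0$. By homogeneity and the density of bounded controls, this is equivalent to each of the following: $u=0$ is a global minimizer, a local minimizer in $L^2$, or a local minimizer in $L^\infty$.

We write $\mathbb N=\{0,1,2,\dots\}$. Our source of undecidability is the theorem of Davis, Putnam, Robinson and Matiyasevich [9].

**Theorem 1.** *Let $W\subseteq\mathbb N$ be recursively enumerable.*

*(a) There is an integer polynomial $D$ such that $a\in W$ if and only if $D(a,n)=0$ for some $n\in\mathbb N^k$.*

*(b) There are integer polynomials $F_1,\dots,F_l$ of degree at most two in variables $n_2,\dots,n_k$ such that $a\in W$ if and only if they have a common integer zero with $n_2=a$.*

Part (b), with a different $k$, follows from (a) by writing each unknown as a sum of four squares and introducing a variable for each intermediate product.

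From now on $W$ is a fixed set that is recursively enumerable but not recursive. We will construct problems depending on $a\in\mathbb N$ in which $u=0$ is optimal exactly when $a\notin W$. The complement of $W$ is not recursively enumerable. Hence our results also exclude any sound and complete system of finite, mechanically checkable optimality certificates for these problems.

We use Tarski's theorem [18] that the first-order theory of the ordered field $\mathbb R$ is decidable. Finally, a quadratic form on finitely supported sequences is called *copositive* if it is nonnegative whenever all entries of its argument are nonnegative.

## 3. Copositive Toeplitz forms

**Theorem 2.** *There are an integer $R$ and polynomials $\kappa_0,\dots,\kappa_R\in\mathbb Q[a]$, with $\kappa_0>0$, having the following property. Put $\kappa_j=0$ for $j>R$. Then, for $a\in\mathbb N$, the form*

$$\mathcal T_a(x)=\sum_{i,j\in\mathbb Z}\kappa_{|i-j|}(a)\,x_ix_j$$

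*on finitely supported real sequences is copositive if and only if $a\notin W$.*

We first obtain such a form on vector-valued sequences. The main task is then to store all the components in one scalar sequence, although a Toeplitz form cannot see which position holds which component.

**Lemma 3.** *For some $m$ there is a shift-invariant quadratic form $q_a$ on finitely supported sequences $(v_t)_{t\in\mathbb Z}$ in $\mathbb R^m$ that is copositive if and only if $a\notin W$. Its coefficients lie in $\mathbb Q[a]$, and it couples $v_t$ with $v_{t'}$ only when $|t-t'|\le1$.*

*Proof.* Write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. Take $D$ from Theorem 1(a). Let $\mathbf m(n)\in\mathbb R^d$ list the monomials in $n_1,\dots,n_k$ of degree at most $2\deg D$. There is a row vector $\ell_a$, polynomial in $a$, with

$$\ell_a\mathbf m(n)=1-D(a,n)^2 .$$

For $1\le j\le k$, the binomial theorem gives a nonnegative integer matrix $S_j$ that carries $\mathbf m(n)$ to the vector obtained by increasing $n_j$ by one. Choose an integer $\beta$ bounding the $\ell^1$ operator norms of the $S_j$. Put $M_j=S_j/(2\beta)$ and $M_0=0$.

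The vector $v_t$ consists of $z_t^0,\dots,z_t^k\in\mathbb R^d$ and two scalars $s_t,r_t$. With $\mathbf 1$ the row vector of ones, define

$$Z_t=\sum_jz_t^j,\qquad e_t=Z_t-\sum_jM_jz_{t-1}^j-s_t\mathbf m(0),\qquad c_t=\sum_{i<j}(\mathbf 1z_t^i)(\mathbf 1z_t^j),$$

$$q_a(v)=8(k+d)\|\ell_a\|^2\sum_t\big(\|e_t\|^2+c_t\big)+\sum_t\big(r_t^2-2r_t\,\ell_aZ_t\big).$$

Suppose $D(a,n)=0$. Choose indices $j_1,\dots,j_p$ in which each $j$ occurs $n_j$ times. Set $s_0=1$, $Z_0=\mathbf m(0)$ and $Z_t=M_{j_t}Z_{t-1}$ for $1\le t\le p$. Put $z_{t-1}^{j_t}=Z_{t-1}$, $z_p^0=Z_p$ and $r_p=\ell_aZ_p=(2\beta)^{-p}$, and let all other entries vanish. Then every $e_t$ and $c_t$ is zero, so $q_a(v)=-r_p^2<0$.

Now suppose $a\notin W$, and define

$$\phi(z)=\sup\big\{2^p\,\ell_aM_{j_p}\cdots M_{j_1}z:\ p\ge0,\ \ 0\le j_1,\dots,j_p\le k\big\}.$$

This function is sublinear and satisfies

$$\max\{0,\ell_az\}\le\phi(z)\le\|\ell_a\|\,|z|,\qquad \phi(M_jz)\le\tfrac12\phi(z).$$

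Also $\phi(\mathbf m(0))=0$, because $1-D(a,n)^2\le0$ for all $n\in\mathbb N^k$.

Let $v\ge0$. For each $t$, choose $j$ maximizing $|z_t^j|$ and put $\delta_t=\sum_{i\ne j}|z_t^i|$. Then $\delta_t^2\le k|z_t^j|\delta_t\le kc_t$. From

$$Z_{t+1}=M_jZ_t+\sum_{i\ne j}(M_i-M_j)z_t^i+s_{t+1}\mathbf m(0)+e_{t+1}$$

we obtain

$$\phi(Z_{t+1})\le\tfrac12\phi(Z_t)+\|\ell_a\|\big(\delta_t+|e_{t+1}|\big).$$

The triangle inequality in $\ell^2(\mathbb Z)$ gives

$$\sum_t\phi(Z_t)^2\le8\|\ell_a\|^2\sum_t\big(kc_t+d\|e_t\|^2\big).$$

Since $r_t^2-2r_t\ell_aZ_t\ge-\phi(Z_t)^2$ when $r_t\ge0$, it follows that $q_a(v)\ge0$. $\square$

Next we make the diagonal coefficients equal. Choose a positive polynomial $\gamma\in\mathbb Q[a]$ such that $q_a(v)\le4\gamma\|v\|^2$ for all $v$, of either sign. The sum of $1+c^2$ over the coefficients $c$ in one period of $q_a$ will do. Writing $q_a(\cdot,\cdot)$ for the associated symmetric bilinear form, set

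$$\tilde q_a(v,v')=q_a(v,v')+\gamma\|v-v'\|^2 .$$

Polarization gives $\tilde q_a(v,v')\ge q_a\big(\tfrac12(v+v')\big)$, with equality when $v=v'$. So $\tilde q_a$ is copositive if and only if $a\notin W$. Every square in $\tilde q_a$ has coefficient $\gamma$.

Sort the scalar variables of $\tilde q_a$ into $6m$ types, according to the copy ($v$ or $v'$), the component, and the residue of $t$ modulo $3$. Number the types $\alpha=1,\dots,6m$ and let $N=4^{6m+1}$. Place the variable of type $\alpha$ and time $t$ at the integer $N\lfloor t/3\rfloor+4^\alpha$. The variables then occupy the set

$$\Sigma=\{4,4^2,\dots,4^{6m}\}+N\mathbb Z,$$

and $\tilde q_a=\sum_{i,j\in\Sigma}H(i,j)x_ix_j$ for a symmetric matrix $H$ with two properties.

**(H1)** $H(i+N,j+N)=H(i,j)$, $\;H(i,i)=\gamma$, and $H(i,j)=0$ when $|i-j|\ge2N$.

**(H2)** For each $j$, the indices $i$ with $H(i,j)\ne0$ are pairwise incongruent modulo $N$.

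Property (H2) holds because $t-1$, $t$ and $t+1$ have different residues modulo $3$.

Call an integer *admissible* if it lies in $\Sigma-\Sigma$. A *chart* for $X\subseteq\mathbb Z$ is a map $i\mapsto\pm i+c$ that sends $X$ into $\Sigma$. We identify two charts if their signs agree and their constants are congruent modulo $N$.

**Lemma 4.** *(a) An admissible integer not divisible by $N$ is congruent modulo $N$ to $4^\beta-4^\alpha$ for exactly one pair of types $(\alpha,\beta)$.*

*(b) A nonempty set $X\subseteq\mathbb Z$ whose differences are all admissible has a chart. If $X$ meets at least three residue classes modulo $N$, this chart is unique.*

*Proof.* A sum of at most three of the numbers $4^\alpha$ is smaller than $N$ and involves no carries in base four. Its residue modulo $N$ therefore determines the exponents, with multiplicities. This proves (a).

For (b), translate $X$ so that $0\in X$. Attach to each element of $X\setminus N\mathbb Z$ its pair from (a). Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be two distinct pairs arising in this way. The difference of the corresponding elements has a pair $(\alpha'',\beta'')$, so

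$$4^\beta+4^{\alpha'}+4^{\alpha''}=4^\alpha+4^{\beta'}+4^{\beta''}.$$

If $\beta\ne\beta'$, then $\beta=\beta''$, since $\beta\ne\alpha$. Cancelling this term and using $\alpha'\ne\beta'$ gives $\alpha'=\alpha$.

Thus any two pairs agree in one coordinate. This forces all of them to agree in the same coordinate: a pair that agrees somewhere with both $(\alpha,\beta)$ and $(\alpha,\beta')$, where $\beta\ne\beta'$, must begin with $\alpha$. If all pairs share $\alpha$, then $i\mapsto i+4^\alpha$ is a chart. If they share $\beta$, then $i\mapsto4^\beta-i$ is a chart.

Conversely, by (a), a chart with positive sign has $c\equiv4^\alpha$ for every pair $(\alpha,\beta)$ that occurs, and a chart with negative sign has $c\equiv4^\beta$ for every such pair. Two distinct pairs therefore determine both the sign and the constant. $\square$

*Proof of Theorem 2.* Let $R=6N$. For $h\in\mathbb Z$ define

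$$\kappa_h=\begin{cases}H(i,j)&\text{if } h=j-i\text{ with } i,j\in\Sigma,\\ \gamma&\text{if } h\text{ is not admissible and }|h|\le R,\\ 0&\text{otherwise.}\end{cases}$$

The first line is unambiguous. For $h\notin N\mathbb Z$ this follows from Lemma 4(a) and (H1). For $h\in N\mathbb Z$, properties (H1) and (H2) give the value $\gamma$ at $h=0$ and $0$ elsewhere. The sequence $\kappa$ is even and vanishes for $|h|>R$.

On sequences supported in $\Sigma$ we have $\mathcal T_a=\tilde q_a$. Hence $\mathcal T_a$ is not copositive when $a\in W$.

For the converse, suppose that $\mathcal T_a(x)<0$ for some $x\ge0$. Choose such an $x$ whose support $X$ has as few elements as possible.

*Any two points of $X$ at distance at most $R$ have an admissible difference.* Otherwise $\kappa_{i-j}=\kappa_0$ for two distinct points $i,j\in X$. Then $\mathcal T_a$ is affine along the segment obtained by transferring mass between $i$ and $j$. At one end of this segment the value is still negative and the support is smaller.

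Join distinct $i,j\in X$ by an edge when $\kappa_{i-j}\ne0$. The resulting graph is connected, since $\mathcal T_a(x)$ is the sum of the contributions of its components. Every edge has an admissible difference, and hence has length less than $2N$. A connected subset with at most four points therefore has diameter less than $R$. By Lemma 4, it has a chart.

A connected subset with three points contains a point adjacent to the other two. Applying (H2) in a chart shows that the three points are pairwise incongruent modulo $N$. So this chart is unique.

We now construct a chart for all of $X$. If $X$ has at most three points, we already have one. Otherwise list its points so that every initial segment is connected, and let $\iota$ be the chart of the first three.

Suppose that $\iota$ is a chart for an initial segment with at least three points. The next point $i$ is adjacent to some point of the segment, and that point lies in a connected three-point subset $Y$ of the segment. The connected set $Y\cup\{i\}$ has a chart, which must be $\iota$ by uniqueness on $Y$. Thus $\iota(i)\in\Sigma$. By induction, $\iota(X)\subseteq\Sigma$.

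Translations and reflections preserve $\mathcal T_a$. Transporting $x$ by $\iota$ therefore gives a nonnegative sequence on which $\tilde q_a$ is negative. Hence $a\in W$. $\square$

Theorem 2 has two consequences of independent interest. An even function $\Phi$ on $\mathbb R$ is a *stable pair potential* [17] if there is a constant $C$ such that

$$\sum_{i<j}\Phi(t_i-t_j)\ge-Cp\qquad\text{for all $p$ and all } t_1,\dots,t_p\in\mathbb R .$$

**Corollary 5.** *The following questions are undecidable.*

*(a) Is a given continuous, compactly supported, piecewise linear pair potential on $\mathbb R$, with integer breakpoints and rational values there, stable?*

*(b) Given a finite sequence $f$ of real algebraic numbers, does $\|f*x\|_2\le\|x\|_2$ hold for all finitely supported $x\ge0$?*

*Proof.* (a) Let $\Phi$ interpolate the values $\kappa_{|h|}(a)$ linearly. As $\theta$ ranges over $[0,1]$, the difference $\lfloor t+\theta\rfloor-\lfloor t'+\theta\rfloor$ takes at most two consecutive values and has mean $t-t'$. Consequently

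$$\sum_{i,j}\Phi(t_i-t_j)=\int_0^1\mathcal T_a(x^\theta)\,d\theta,\qquad x_h^\theta=\#\{i:\lfloor t_i+\theta\rfloor=h\}.$$

If $a\notin W$, stability follows with $C=\kappa_0/2$.

If $a\in W$, there is a sequence $x$ of nonnegative integers with $\mathcal T_a(x)<0$. Place $\lambda x_h$ particles at each integer $h$. As $\lambda\to\infty$, the number of particles grows linearly while the energy decreases quadratically, so $\Phi$ is unstable.

(b) Let $\epsilon=(1+\sum_h|\kappa_{|h|}|)^{-1}$. The Fejér–Riesz theorem gives a finite real sequence $f$ with

$$|\hat f(\omega)|^2=1-\epsilon\sum_h\kappa_{|h|}e^{ih\omega}.$$

Its entries are algebraic and can be computed from $a$. Parseval's identity gives $\|x\|_2^2-\|f*x\|_2^2=\epsilon\,\mathcal T_a(x)$. $\square$

**Comparison to other work.** Copositivity of a single rational matrix is decidable, although co-NP-complete; see Murty and Kabadi [11]. Second-order conditions on cones of controls are derived in [1, 7, 8, 16]. Our results concern the possibility of verifying such conditions, and do not affect their validity.

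Exact finite tests for linear systems are known under additional structure. Rantzer [13] treats positive systems with sign conditions on the cost, and Vladu, Megretski and Rantzer [19] treat integral linear constraints on cones. Ebihara et al. [5] bound the gain in Corollary 5(b) by copositive programming.

The closest published undecidability results that we know concern products of matrices (Blondel and Tsitsiklis [3]), matrix-exponential equations (Ouaknine et al. [12]), and reachability with nonconvex control sets (Fijalkow et al. [6]). In those problems one may choose among several dynamics or several pieces of a control set. Here the dynamics are fixed and linear, and the control set is a half-line.

Several of our devices are borrowed. Evaluating a polynomial by matrix products, as in Lemma 3, is a standard use of Theorem 1; see Bell et al. [2]. The function $\phi$ imitates the extremal norms used for the joint spectral radius. The transfer of mass in the proof of Theorem 2 is due to Motzkin and Straus [10]. Section 4 uses the averaging argument of Calderón's transference principle [4]. In Section 5, the detection of integers and of $\pi$ by trigonometric functions follows the line of work begun by Richardson [14], and the decidable half of Theorem 9 is Willems' criterion [20].

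## 4. Bolza functionals

Theorem 2 involves sequences of unbounded length. The operator $E$ in [8, Theorem 7] need not be compact, and this allows all these sequences to fit into one bounded interval. In this section, controls are extended by zero to negative times.

**Theorem 6.** *There are finitely many delays $\tau_j\in(0,1)\cap\mathbb Z[\sqrt2]$, and rational functions $c_j\in\mathbb Q(a)$ defined on $\mathbb N$, with the following property. Let*

$$\mathcal J(u)=\int_0^1\big[u(t)^2+x(t)u(t)+\Psi_{[0,\infty)}(u(t))\big]\,dt,\qquad x(t)=\sum_jc_j(a)\,u(t-\tau_j).$$

*Then $\mathcal J''_{0,0}\ge0$ if and only if $a\notin W$. In particular, neither the second-order necessary condition at $u=0$ nor the local optimality of $u=0$ is decidable.*

*Proof.* For $1\le j\le R$, let $\tau_j$ be the fractional part of $j\sqrt2$, and set

$$\tau_{R+j}=1-\tau_j,\qquad c_j=c_{R+j}=2\kappa_j/\kappa_0 .$$

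Given $u\ge0$ in $L^2[0,1]$, let $\tilde u$ be its extension with period one, and put

$$\rho_j=\int_0^1\tilde u(t)\,\tilde u(t-j\sqrt2)\,dt .$$

Then $\rho_{-j}=\rho_j$. For $1\le j\le R$, splitting the integral at $\tau_j$ and translating the first piece gives

$$\rho_j=\int_0^1u(t)\big[u(t-\tau_j)+u(t-\tau_{R+j})\big]\,dt .$$

Therefore

$$\kappa_0\,\mathcal J(u)=\sum_{|j|\le R}\kappa_{|j|}\,\rho_j . \tag{2}$$

Suppose $a\notin W$, and let $p>R$. Apply $\mathcal T_a$ to the sequence $\big(\tilde u(t+i\sqrt2)\big)_{1\le i\le p}$, padded with zeros, and integrate over $t\in[0,1]$. This gives

$$\sum_{|j|\le R}(p-|j|)\,\kappa_{|j|}\,\rho_j\ge0 .$$

Divide by $p$ and let $p\to\infty$. By (2), $\mathcal J(u)\ge0$.

Suppose $a\in W$. Choose $\xi\ge0$, supported in $\{1,\dots,p\}$, with $\mathcal T_a(\xi)<0$. Since $\sqrt2$ is irrational, there is an arc $I$ in $\mathbb R/\mathbb Z$ whose translates $I+i\sqrt2$, for $-R\le i\le p+R$, are disjoint. Let $\tilde u=\xi_i$ on $I+i\sqrt2$ for $1\le i\le p$, and let $\tilde u=0$ elsewhere. Then $\rho_j=|I|\sum_i\xi_i\xi_{i-j}$ for $|j|\le R$. Hence $\kappa_0\mathcal J(u)=|I|\,\mathcal T_a(\xi)<0$. $\square$

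*Remark.* Both the constraint and the incommensurability are needed for this family. Without the constraint, Fourier series show that (2) is nonnegative exactly when $\sum_j\kappa_{|j|}\cos j\omega\ge0$ for all $\omega$. If all delays are multiples of $1/p$, then $\mathcal J\ge0$ is equivalent to the copositivity of one $p\times p$ matrix. Tarski's theorem decides both of these questions.

## 5. An optimal control problem

We now consider the free endpoint problem of [8, Section 5] with constant coefficients and a quadratic form $L$:

$$\tag{P}\begin{aligned}&\text{minimize}&&\mathcal J_T(u)=\int_0^TL(x(t),u(t))\,dt\\&\text{subject to}&&\dot x=Ax+Bu,\quad x(0)=0,\quad u(t)\in K\ \text{ a.e.}\end{aligned}$$

If $\mathcal J_T$ takes a negative value, then so does $\mathcal J_{T'}$ for $T'>T$, since one can wait at the origin. Let $T^*\in[0,\infty]$ be the infimum of the horizons on which negative values occur. This is the time at which the zero control loses optimality, so it plays the role of the first conjugate time. We ask whether $T^*=\infty$.

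**Theorem 7.** *Let $K=[0,\infty)$. There are an integer matrix $A$, an integer column $B=b$, and a symmetric matrix $P_a$ with entries in $\mathbb Q[a]$ such that the following hold.*

*(i) If $a\notin W$, then $x(T)^TP_ax(T)\ge0$ for every $T$ and every $u\ge0$.*

*(ii) If $a\in W$ and $\rho>0$, there are $T$ and a bounded $u\ge0$ with*

$$\rho\int_0^Tu^2\,dt+x(T)^TP_ax(T)<0 .$$

*Consequently, for the integrand $L(x,u)=u^2+2x^TP_a(Ax+bu)$, we have $\mathcal J_T(u)\ge\|u\|_2^2$ for all $T$ and all $u\ge0$ when $a\notin W$, while $T^*<\infty$ when $a\in W$.*

The last assertion follows from (i) and (ii), because $\mathcal J_T(u)=\|u\|_2^2+x(T)^TP_ax(T)$. We will choose $P_a$ so that it can be negative only if the control consists essentially of finitely many pulses whose times solve a Diophantine system.

Take $F_1,\dots,F_l$ from Theorem 1(b), and add $F_0=n_2-a$. Let $\theta=\arccos(3/5)=0.9272\ldots$. The sines and cosines of integer multiples of $\theta$ are rational. Also $\theta/\pi$ is irrational, since $2\cos\theta$ is not an algebraic integer. Hence the sets

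$$\Lambda_r=r\theta+2\pi\mathbb Z,\qquad r\in\mathbb Z,$$

are pairwise disjoint.

For $y=(y_0,\dots,y_k)$ put $z_i=y_i-3^iy_0$, $1\le i\le k$. Define quadratic forms in $y$ with integer coefficients by

$$G_*(y)=y_0^2+(z_1-7y_0)^2,\qquad G_j(y)=z_1^2\,F_j(z_2/z_1,\dots,z_k/z_1)\quad(0\le j\le l).$$

Only $G_0$ depends on $a$, and it is affine in $a$.

Suppose that $y_i\in\Lambda_{3^i}$ for all $i$ and that $G_*(y)<2$. Then $y_0=\theta$, so every $z_i$ lies in $2\pi\mathbb Z$. Since $7\theta=6.49\ldots$, we conclude that

$$y_0=\theta,\qquad z_1=2\pi,\qquad z_i=2\pi n_i\ \ (i\ge2),\qquad G_j(y)=4\pi^2F_j(n) \tag{3}$$

for an integer vector $n$. Conversely, each integer vector $n$ defines through (3) a point $y$ with $y_i\in\Lambda_{3^i}$ and $G_*(y)=0.90\ldots<1$.

Let $\mathcal R$ be the set of integers

$$0,\qquad 3^i\ \ (0\le i\le k),\qquad 3^i+3^j\ \ (0\le i\le j\le k).$$

These are all distinct. Put $\mathcal R'=\mathcal R\cup\{-1,-2\}$. Given compactly supported finite nonnegative measures $\mu_r$ on $[0,\infty)$, one for each $r\in\mathcal R'$, write $\langle f\rangle_r=\int f(s)\,d\mu_r(s)$ and

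$$\Delta_{ij}f=\langle f\rangle_{3^i+3^j}-\langle f\rangle_{3^i}-\langle f\rangle_{3^j}+\langle f\rangle_0 .$$

For a quadratic form $G$ in $y$, let $\widehat G$ be the result of replacing each monomial $y_iy_j$ by $\frac12\Delta_{ij}s^2$. Thus $\widehat G$ is linear in the measures.

To see the purpose of this definition, suppose that each $\mu_r$, $r\in\mathcal R$, is a unit mass at a point $\xi_r$, where

$$\xi_{3^i}=\xi_0+y_i,\qquad \xi_{3^i+3^j}=\xi_0+y_i+y_j . \tag{4}$$

Then $\Delta_{ij}s=0$ and $\Delta_{ij}s^2=2y_iy_j$, so $\widehat G=G(y)$.

Define $g=\langle e^{-s}\rangle_0$ and

$$\begin{aligned}\mathcal E_a={}&\sum_{r\in\mathcal R}\Big[\big(\langle1\rangle_r-\langle1\rangle_0\big)^2+\big(\langle1\rangle_r\langle s^2\rangle_r-\langle s\rangle_r^2\big)+\langle1\rangle_r\,\langle1-\cos(s-r\theta)\rangle_r\Big]\\&+\sum_{i\le j}(\Delta_{ij}s)^2+\sum_{j=0}^l\widehat G_j^{\,2}+\big(\widehat G_*-\langle1\rangle_0+\langle1\rangle_{-1}\big)^2\\&+\Big(\sum_{r\in\mathcal R}\langle s^2\rangle_r-2|\mathcal R|\,\langle s^2\rangle_0+\langle1\rangle_{-2}\Big)^2 .\end{aligned}$$

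Every term is nonnegative. The measures $\mu_{-1}$ and $\mu_{-2}$ serve as slack variables.

**Lemma 8.** *There is an integer $C_0$ such that $g^2\le C_0(1+a)^2\,\mathcal E_a$ for all $a\notin W$ and all such families $(\mu_r)$.*

*Proof.* Constants in this proof are independent of $a$ and of the measures. Both sides are homogeneous of degree two, and $0\le g\le\langle1\rangle_0$, so we may assume $\langle1\rangle_0=1$. Put $\epsilon=\mathcal E_a^{1/2}$. Since $g\le1$, we may also assume that $\epsilon$ is below a small fixed constant.

For $r\in\mathcal R$ we have $|\langle1\rangle_r-1|\le\epsilon\le\frac12$. Let $\bar s_r\ge0$ be the barycentre of $\mu_r$. The first line of $\mathcal E_a$ gives

$$\langle(s-\bar s_r)^2\rangle_r\le2\epsilon^2,\qquad\langle\operatorname{dist}(s,\Lambda_r)^2\rangle_r\le\pi^2\epsilon^2 .$$

So there is a point $\xi_r\in\Lambda_r$ with $|\xi_r-\bar s_r|\le C\epsilon$ and $\langle(s-\xi_r)^2\rangle_r\le C\epsilon^2$. In particular $\xi_r\ge-1$.

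Let $X=1+\max_{r\in\mathcal R}|\xi_r|$. The Cauchy–Schwarz inequality gives

$$|\langle s^p\rangle_r-\xi_r^p|\le C\epsilon X^2\qquad(p=0,1,2;\ r\in\mathcal R). \tag{5}$$

By (5) and the last line of $\mathcal E_a$,

$$\sum_{r\in\mathcal R}\xi_r^2\le2|\mathcal R|\,\xi_0^2+C\epsilon X^2 .$$

For small $\epsilon$ this implies $X^2\le C(1+\xi_0^2)$. Since $e^{-s}$ is Lipschitz on $[-1,\infty)$, we obtain

$$g\le e^{-\xi_0}+C\epsilon\le CX^{-2}+C\epsilon . \tag{6}$$

We claim that

$$C(1+a)\,\epsilon X^2\ge1 . \tag{7}$$

Each number $\xi_{3^i+3^j}-\xi_{3^i}-\xi_{3^j}+\xi_0$ belongs to $2\pi\mathbb Z$. By (5) and $|\Delta_{ij}s|\le\epsilon$, its absolute value is at most $C\epsilon X^2$. If one of these numbers is nonzero, (7) follows.

Otherwise (4) holds with $y_i=\xi_{3^i}-\xi_0\in\Lambda_{3^i}$. The second line of $\mathcal E_a$ gives $\widehat G_*\le1+\epsilon$ and $|\widehat G_j|\le\epsilon$. By (5),

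$$G_*(y)\le1+C\epsilon X^2,\qquad|G_j(y)|\le C(1+a)\,\epsilon X^2 .$$

If $G_*(y)\ge2$, the first inequality proves (7). If $G_*(y)<2$, then (3) holds. Since $a\notin W$, some $F_j(n)$ is a nonzero integer, so $|G_j(y)|\ge4\pi^2$. The second inequality then proves (7).

Together, (6) and (7) give $g\le C(1+a)\epsilon$. $\square$

*Proof of Theorem 7.* We derive all the measures from one control. For $r\in\mathcal R'$ let

$$\chi_r(s)=\prod_{r'\in\mathcal R'\setminus\{r\}}\frac{1-\cos(s-r'\theta)}{1-\cos((r-r')\theta)} .$$

This is a nonnegative trigonometric polynomial with rational coefficients. It equals $1$ on $\Lambda_r$ and vanishes on $\Lambda_{r'}$ for every other $r'\in\mathcal R'$. Given $u\ge0$ on $[0,T]$, define

$$d\mu_r(s)=\chi_r(s)\,e^{3s}\,u(T-s)\,ds\qquad(0\le s\le T).$$

Each moment occurring in $\mathcal E_a$ or $g$ has the form $\int_0^Tf(s)u(T-s)\,ds$. Here $f$ is a rational linear combination of the functions

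$$s^pe^{\lambda s}\cos js,\qquad s^pe^{\lambda s}\sin js\qquad\big(0\le p\le2,\ \ \lambda\in\{2,3\},\ \ 0\le j\le|\mathcal R'|\big).$$

Collect the nonzero functions of this list in a column $w(s)$. Then $w'=Aw$ for an integer matrix $A$, and $b=w(0)$ is an integer vector. The solution of $\dot x=Ax+bu$, $x(0)=0$, satisfies

$$x(T)=\int_0^Tw(s)\,u(T-s)\,ds .$$

Every moment is thus a rational linear function of $x(T)$, with coefficients independent of $T$. Substituting these functions defines a symmetric matrix $P_a$ with entries in $\mathbb Q[a]$ such that

$$x(T)^TP_ax(T)=C_0(1+a)^2\,\mathcal E_a-g^2 .$$

Assertion (i) is now Lemma 8.

To prove (ii), fix a common integer zero $n$ of $F_0,\dots,F_l$, and define $y$ by (3). For large $S\in2\pi\mathbb N$, put $\xi_0=S$ and define $\xi_r$ for $r\in\mathcal R$ by (4). Put $\xi_{-1}=S-\theta$ and $\xi_{-2}=S-2\theta$. Then $\xi_r\in\Lambda_r$ and $\xi_r=S+O(1)$ for all $r\in\mathcal R'$. Assign the masses

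$$m_r=1\ \ (r\in\mathcal R),\qquad m_{-1}=1-G_*(y),\qquad m_{-2}=2|\mathcal R|S^2-\sum_{r\in\mathcal R}\xi_r^2 .$$

For large $S$ they are positive and $O(S^2)$.

Let $\nu=\sum_rm_r\delta_{\xi_r}$. Then $\chi_r\nu=m_r\delta_{\xi_r}$, and every term of $\mathcal E_a$ vanishes for the measures $\chi_r\nu$.

We replace the atoms by short pulses. Take $T=2S$ and $h=e^{-3S}$, and define

$$u(T-s)=e^{-3s}\sum_{r\in\mathcal R'}\frac{m_r}{h}\,\mathbf 1_{[\xi_r,\,\xi_r+h]}(s).$$

Each moment in $\mathcal E_a$ is $O(S^4)$, and differs from its value for the measures $\chi_r\nu$ by $O(S^4h)$. Hence $\mathcal E_a=O(S^8e^{-3S})$. Moreover,

$$\int_0^Tu^2\,dt=O(S^4e^{-6S}/h)=O(S^4e^{-3S}).$$

The pulse at $\xi_0$ alone gives $g\ge\frac12e^{-S}$ for large $S$. Therefore

$$\rho\int_0^Tu^2\,dt+x(T)^TP_ax(T)\le O(S^8e^{-3S})-\tfrac14e^{-2S},$$

which is negative for large $S$. $\square$

We can now identify exactly which control cones admit a test.

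**Theorem 9.** *Fix a polyhedral cone $K\subseteq\mathbb R^m$ defined by rational inequalities. The question whether $T^*=\infty$ in (P), given rational $A$, $B$ and $L$, is decidable if and only if $K$ is a subspace. If $K$ is not a subspace, it is undecidable even with $A$ and $B$ fixed and $L_{uu}=2I$.*

*Proof.* Suppose $K$ is not a subspace. One of its defining inequalities $\ell u\ge0$ is then strict somewhere on $K$, so $\ell v=1$ for some $v\in K$. With the data of Theorem 7, take

$$B=b\ell,\qquad L(x,u)=\|u\|^2+2x^TP_a(Ax+Bu).$$

If $a\notin W$, part (i) applies to the scalar control $\ell u\ge0$, and $T^*=\infty$. If $a\in W$, multiply $v$ by the scalar control given by part (ii) with $\rho=\|v\|^2$. This shows that $T^*<\infty$.

Suppose $K$ is a subspace. By passing to rational bases of $K$ and of the reachable subspace, we may assume that the control is unconstrained and $(A,B)$ is controllable. Willems' criterion [20] states that $T^*=\infty$ if and only if some positive semidefinite matrix $P$ satisfies

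$$L(x,u)\ge2x^TP(Ax+Bu)\qquad\text{for all }x,u. \tag{8}$$

For completeness we recall the argument. Sufficiency follows by integration. For necessity, consider the linear space of trajectories on $(-\infty,0]$ whose state and control vanish in the distant past. If $T^*=\infty$, the cost is a nonnegative quadratic form on this space. Its infimum over trajectories ending at $\xi$ is therefore a nonnegative quadratic form $\xi^TP\xi$. Prolonging trajectories by a constant control for a time $h$, and letting $h\downarrow0$, gives (8).

The existence of such a $P$ is decidable by Tarski's theorem. $\square$

*Remark.* The proof of Lemma 8 uses the hypothesis $a\notin W$ for only one vector $n$. When the measures are supported in $[0,T]$, this vector satisfies $|n|\le C(1+T)$. A negative value of $\mathcal J_T$ thus bounds the size of a solution of the Diophantine system. It follows that no computable function of $a$ bounds the finite values of $T^*$ in Theorem 7.

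The matrix $A$ in Theorem 7 is unstable, and the theorem concerns all horizons at once. We do not settle the corresponding one-control questions for (P) when $A$ must be stable or when $T$ is prescribed.
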